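# Learning with Asynchronous Labels: The Optimal Price of Delay Is Spectral

Claude

*Autonomous unpublished manuscript*

In an asynchronous data stream, one half of each item, its feature or its label, arrives on time and the other half arrives late. Existing methods turn the punctual half into a hint for the missing gradient, and their guarantees charge for delay by counting the outstanding items. We show that the right charge is the *spectral backlog*. When labels are late, this is the largest eigenvalue of the Gram matrix of the normalized features still waiting for their labels. It never exceeds the count, and it can stay bounded as the delays grow. We propose a leader-following method that subtracts a quadratic term for each outstanding item. Under a budget on the hint error, it attains the exact minimax regret on a ball for every sequence of features and delays. Under per-round error bounds, it is within a factor of six of the minimax regret without knowing future features or delays. We also give a version that needs no information about the errors, and a sharper bound for independent random delays. On an explicit stream, the new method has regret $O(\sqrt T)$, while model pools and delayed gradient descent suffer $\Omega(T^{2/3})$.

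CCS Concepts: • **Theory of computation → Online learning algorithms**.

Additional Key Words and Phrases: Data streams, Delayed feedback, Optimistic online learning, Minimax regret

## 1 INTRODUCTION

A learner working on a data stream often has to act before its earlier examples are complete. An application is visible long before its outcome, and an alarm may reach a server before the recording that explains it. Qian, Zhang, Zhao and Zhou [18] formalized this situation as *learning with asynchronous labels*. Their algorithm, LACH, builds a hint $h_t$ for the missing gradient $g_t$ and spreads the stream over a pool of base models. For i.i.d. delays $d_t$, and a step size tuned to the hint error, their main theorem states

$$
\mathbb E[\mathrm{Reg}_T]\le O\Big(\sqrt{(\mathbb E[d_1]+\log T)\,E_T}\Big),\qquad E_T=\sum_{t=1}^T\|g_t-h_t\|^2. \tag{1}
$$

The first factor bounds the expected value of $N_T$, the largest number of simultaneously outstanding items. Recently, Esposito et al. [7] replaced this global count by a local one for each round.

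A count ignores information that the asynchronous model provides. For a linear predictor, a punctual feature reveals the *direction* of the missing gradient, and only a scalar is unknown. Outstanding items should therefore interfere only as far as their directions overlap. Standard algorithms do not automatically obtain this benefit, as Section 7.1 shows.

In this paper, we determine the price of delay when these directions are visible. Our method is the *Concave-corrected Leader for ASynchronous streams with Hints* (CLASH). The contributions are as follows.

1. We replace $N_T$ by the spectral backlog $\Lambda_T\le N_T$. If $E_T\le\mathcal E$, the minimax regret on a ball of radius $R$ is **exactly** $R\sqrt{\Lambda_T\mathcal E}$, for every sequence of features and delays. The upper bound holds on any convex domain and has a tuning-free version (Theorem 1).
2. For per-round error bounds, we characterize the minimax regret of every stream, up to universal constants, by a semidefinite program. One online algorithm is within a factor of six of it on all streams (Theorem 2).
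3. For i.i.d. delays that the data do not anticipate, we remove the $\log T$ from (1) and replace the mean delay by a spectral quantity that is at most $2\mathbb E[d_1]+3$ and can be far smaller (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the method, Section 5 states its guarantees, and Section 6 proves them. Section 7 gives examples and Section 8 concludes.

## 2 RELATED WORK

The closest results fall into three groups. We end by crediting the techniques we use.

**Count-Based Methods.** Weinberger and Ordentlich [24] and Joulani et al. [11] handle delay with several copies of an undelayed learner. LACH [18] combines this design with optimistic updates [20]. A single learner achieves $O(\sqrt{T+\sum_td_t})$ regret [19, 21]. These rates are optimal in the worst case over the features.

**Hint-Based Methods.** Hsieh et al. [9] study optimism under delay for unconstrained gradient descent. Flaspohler et al. [8] bound the regret through the error of a hint for the sum of all missing gradients. Their bound can profit from cancellation, so it is not pointwise comparable with ours.

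The nearest result to Theorem 1 is due to Esposito et al. [7]. Using past gradients as hints, they obtain the leading term $\sqrt{\sum_t\kappa_t\|g_t-h_t\|^2}$ and an additive term of order $N_T$. Here the *congestion* $\kappa_t$ is the largest number of outstanding items during the life of item $t$. Our coefficient $\gamma_t\le\kappa_t$ is its spectral analogue. Their theorem also covers general norms and keeps negative terms needed in games, which we do not pursue.

**Geometry-Aware Methods.** Weak correlation [12] and sparsity [6, 14] are known to soften the effect of delay. Takáč et al. [23] show that the spectral norm of the data controls the speedup from random mini-batches in SVM training. Qiu et al. [17] study regression with punctual features and late labels, exploiting curvature of the loss. None of these works gives the minimax regret for an arbitrary sequence of features and delays.

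**Techniques.** Sharing regularization among outstanding rounds goes back to Banker-OMD [10] and is central in [7]. We share it direction by direction, through concave terms in a single objective. Our condition on the outstanding sets was suggested by positive semidefinite completion on chordal graphs [16]. The self-tuning rule follows AdaHedge [5] and its delayed version [8], and the online allocation follows the primal–dual method [1]. The lower bound in Theorem 2 uses Gaussian rounding of a semidefinite program, as in [15], and the even-function argument of Latała and Oleszkiewicz [13]. Importance weighting of feedback appears in label-efficient prediction [3] and in capacity-constrained delayed learning [22].

## 3 PROBLEM FORMULATION

Let $\mathcal W\subset\mathbb R^n$ be the model domain. Vector norms are Euclidean, and matrix norms are spectral unless marked $F$ (Frobenius).

> **Protocol.** At each round $t=1,\dots,T$:
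> 1. From the available data, the learner forms a hint $h_t$ and a nonzero orthogonal projection $\Pi_t$.
> 2. It chooses $w_t\in\mathcal W$ and suffers $\ell_t(w_t)$.
> 3. A subgradient $g_t\in\partial\ell_t(w_t)$ is revealed, with its index, at the end of round $t+d_t$, where $d_t\in\{0,1,\dots,\infty\}$.

The regret is $\mathrm{Reg}_T=\max_{u\in\mathcal W}\sum_{t\le T}(\ell_t(w_t)-\ell_t(u))$. The projection records where the hint error can lie:

$$
e_t:=g_t-h_t\quad\text{satisfies}\quad\Pi_te_t=e_t. \tag{2}
$$

This is no restriction, since $\Pi_t=I$ is always valid. It is the choice to make when the feature is late. When the label is late and the loss is $\ell(\langle w,x_t\rangle,y_t)$, the gradient is a multiple of $x_t$. So is any pseudo-label hint, including that of [18], and we take $\Pi_t=x_tx_t^\top/\|x_t\|^2$.

Define the pending set, the observed set and the lifetime of an item by

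$$
P_t=\{s\le t:s+d_s\ge t\},\qquad O_t=\{1,\dots,t\}\setminus P_t,\qquad \mathcal I_s=\{t\le T:s\in P_t\}.
$$

Note that $t\in P_t$, and that $N_T=\max_t|P_t|$ is the number of base models in LACH. The spectral quantities are

$$
\rho_t=\Big\|\sum_{s\in P_t}\Pi_s\Big\|,\qquad \gamma_s=\max_{t\in\mathcal I_s}\rho_t,\qquad \Lambda_T=\max_{t\le T}\rho_t .
$$

We call $\Lambda_T$ the *spectral backlog*. Since $1\le\rho_t\le|P_t|$, we have $\Lambda_T\le N_T$ and $\gamma_s\le\kappa_s=\max_{t\in\mathcal I_s}|P_t|$.

## 4 PROPOSED METHOD

We first give the update, then three rules for its weights, and finally a variant for random delays. Write $R=\max_{w\in\mathcal W}\|w\|$, and let $D$ be the diameter of $\mathcal W$.

### 4.1 Handling Pending Items

Each pending item borrows curvature from the regularizer, but only in the directions where its hint can be wrong. Call nonnegative weights $\lambda_t$ and $(\mu_{s,t})_{s\in P_t}$ *admissible* if $\lambda_t$ is nondecreasing in $t$, each $\mu_{s,t}$ is nonincreasing in $t$, and

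$$
\sum_{s\in P_t}\mu_{s,t}\Pi_s\preceq\lambda_tI\qquad\text{for every }t. \tag{3}
$$

> **Algorithm 1 (CLASH).** At round $t$, obtain $h_t$ and $\Pi_t$, choose admissible weights, and play
> $$
> w_t\in\arg\min_{w\in\mathcal W}\ \frac{\lambda_t}2\|w\|^2+\Big\langle\sum_{s\in O_t}g_s+\sum_{s\in P_t}h_s,\ w\Big\rangle-\sum_{s\in P_t\setminus\{t\}}\frac{\mu_{s,t}}2\|\Pi_s(w-w_s)\|^2. \tag{4}
> $$

By (3), the update is a convex problem despite its concave terms. Let $\mu_s$ be the last weight of item $s$, that is, $\mu_{s,t}$ at $t=\max\mathcal I_s$. The *charge* of the item is

$$
\delta_s=\min\Big\{\frac{\|e_s\|^2}{2\mu_s},\ D\|e_s\|\Big\},
$$

read as $D\|e_s\|$ if $\mu_s=0$. The learner knows $\delta_s$ once $g_s$ has arrived.

### 4.2 Allocating Curvature

The first two rules use $\mu_{s,t}=\lambda_s/\max_{s\le r\le t}\rho_r$.

**Rule A (fixed step size).** Set $\lambda_t=1/\eta$.

**Rule B (self-tuned).** Set $\lambda_t=2R^{-2}\sum_{s\in O_t}\delta_s$.

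**Rule C (primal–dual).** Suppose that round $t$ comes with a number $\epsilon_t>0$ such that $\|e_t\|\le\epsilon_t$. For $G$-Lipschitz losses, $G+\|h_t\|$ always qualifies. Keep counters $c_{s,t}$, starting from $c_{s,s-1}=0$. At round $t$, compute

$$
Y_t\in\arg\max_{Y\succeq0}\ 2\sum_{s\in P_t}\epsilon_s\sqrt{c_{s,t-1}+\operatorname{tr}(Y\Pi_s)}-\operatorname{tr}Y. \tag{5}
$$

Put $c_{s,t}=c_{s,t-1}+\operatorname{tr}(Y_t\Pi_s)$ for $s\in P_t$, and $c_{s,t}=c_{s,t-1}$ for $s\in O_t$. Then set

$$
A_t=\sum_{s\le t}\epsilon_s\sqrt{c_{s,t}},\qquad \lambda_t=\frac{\sqrt{2A_t}}R,\qquad \mu_{s,t}=\min_{s\le r\le t}\frac{\lambda_r\epsilon_s}{\sqrt{c_{s,r}}}.
$$

The matrix $Y_t$ acts as a price on curvature in each direction. Rules A and B need one top eigenvalue per round in addition to (4), and Rule C needs the concave program (5). All three cost more than a gradient step.

### 4.3 Exploiting Random Delays

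With i.i.d. delays, the quick arrivals form a random sample of the stream, so the learner need not wait for the rest. Fix an integer $\tau\ge0$ with $q:=\Pr(d_1\le\tau)>0$. Let $\omega_k=\Pr(k\le d_1\le\tau)/q$, which vanishes for $k>\tau$. For constants $\lambda,\mu>0$, play

$$
w_t\in\arg\min_{w\in\mathcal W}\ \frac\lambda2\|w\|^2+\Big\langle\sum_{s\le t}h_s+\frac1q\sum_{s\in O_t:\,d_s\le\tau}e_s,\ w\Big\rangle-\frac\mu2\sum_{s<t}\omega_{t-s}\|\Pi_s(w-w_s)\|^2. \tag{6}
$$

## 5 THEORETICAL RESULT

We begin with a bound valid for all admissible weights. The main theorem follows, and then the results for per-round error bounds and random delays. Two assumptions hold throughout.

**Assumption 1.** $\mathcal W$ is compact and convex, contains the origin, and has $R>0$. In particular, $R\le D$.

**Assumption 2.** Each $\ell_t$ is convex and subdifferentiable on $\mathcal W$, and (2) holds.

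**Lemma 1.** *With admissible weights, Algorithm 1 satisfies, on every run,*

$$
\mathrm{Reg}_T\le\frac{\lambda_TR^2}2+\sum_{s=1}^T\delta_s .
$$

**Theorem 1.** *The following hold for every sequence of projections and delays.*

*(a) Rule A gives*

$$
\mathrm{Reg}_T\le\frac{R^2}{2\eta}+\frac\eta2\sum_{t=1}^T\gamma_t\|g_t-h_t\|^2 .
$$

*In particular, if $E_T\le\mathcal E$ and $\eta=R/\sqrt{\Lambda_T\mathcal E}$, then $\mathrm{Reg}_T\le R\sqrt{\Lambda_T\mathcal E}$.*

*(b) Let $\mathcal W$ be the centered ball of radius $R$, and let $\mathcal E>0$. For every randomized learner, even one knowing all projections and delays, there are linear losses with zero hints and $E_T=\mathcal E$ such that $\mathbb E[\mathrm{Reg}_T]\ge R\sqrt{\Lambda_T\mathcal E}$.*

*(c) Rule B, which needs no prior knowledge of the stream, gives*

$$
\mathrm{Reg}_T\le R\sqrt{2\sum_{t=1}^T\gamma_t\|g_t-h_t\|^2}+4DB_T,\qquad B_T=\max_{t\le T}\sum_{s\in P_t}\|e_s\|.
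$$

**Proof Sketch.** By Young's inequality, a concave quadratic in the range of $\Pi_s$ covers every possible value of the missing error, at cost $\delta_s$. The quadratic is centered at the point just played, so inserting it changes neither the value nor the gradient there. Condition (3) keeps the objective convex, so that point remains a global minimizer. Hence insertion is free, and only the charges accumulate. □

**Remark 1.** Cauchy–Schwarz gives $B_T\le\sqrt{N_TE_T}$. So (c) is at most $6D\sqrt{N_TE_T}$ on every run. Together with $\mathbb E[N_T]=O(\mathbb E[d_1]+\log T)$ [18, Lemma 1], this recovers (1), with $\mathbb E[E_T]$ on the right and without tuning. If gradients and hints have norm at most $G$, then (c) is

$$
O\Big(D\sqrt{\textstyle\sum_t\gamma_t\|e_t\|^2}+GDN_T\Big).
$$

This has the form of the bound in [7], with $\kappa_t$ lowered to $\gamma_t$.

**Remark 2.** The term $B_T$ cannot be dropped from (c). Any deterministic learner whose regret is nonpositive under exact hints has regret at least $B_T/3=\Omega(T)$ on some stream with $\Lambda_T=1$ and $E_T\le4T$. This is proved at the end of Section 6.3.

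The adversary in (b) spends its whole budget on one pending set. The next theorem instead bounds the error of each round separately, which covers bounded gradients. Define

$$
\Gamma_T=\min\Big\{\sum_{s=1}^T\frac{\epsilon_s^2}{a_s}\ :\ a\in(0,\infty)^T,\ \ \sum_{s\in P_t}a_s\Pi_s\preceq I\ \text{ for all }t\le T\Big\}. \tag{7}
$$

**Theorem 2.** *The following hold for every sequence of projections, delays and bounds $\epsilon_t>0$.*

*(a) If $\|e_t\|\le\epsilon_t$ for all $t$, Rule C gives $\mathrm{Reg}_T\le2R\sqrt{\Gamma_T}$, simultaneously for all $T$.*

*(b) Let $\mathcal W$ be the centered ball of radius $R$. For every randomized learner, even one knowing $T$ and all projections, delays and bounds, there are linear losses with zero hints and $\|g_t\|\le\epsilon_t$ such that $\mathbb E[\mathrm{Reg}_T]\ge\frac13R\sqrt{\Gamma_T}$.*

**Remark 3.** The choice $a_s=1/\gamma_s$ is feasible, so $\Gamma_T\le\sum_t\gamma_t\epsilon_t^2\le\sum_t\kappa_t\epsilon_t^2$. The gap can be large even when every $\Pi_t=I$. If no feedback arrives and $\epsilon_t=1/t$, then $\Gamma_T=(\sum_t\epsilon_t)^2=\Theta(\log^2T)$, while $\sum_t\kappa_t\epsilon_t^2=\Theta(T)$.

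**Remark 4.** Both lower bounds are realized by asynchronous data with the loss $-y_t\langle w,x_t\rangle$. When the label is late, the adversary chooses the real number $y_t$. When the feature is late, it announces $y_t=1$ and later sends $x_t=-g_t$.

So far the losses may depend on the delays in any way. We now rule out dependence on arrivals that have not yet happened.

**Assumption 3.** The delays are i.i.d., and gradients and hints are bounded. The loss (with its choice of subgradients), hint and projection of round $t$ are determined by a random seed independent of the delays and by the record of arrivals before round $t$.

This includes any data sequence fixed in advance, with any hint rule computed from received data.

**Theorem 3.** *Under Assumption 3, let $\tau$ satisfy $q=\Pr(d_1\le\tau)>0$ and $\Pr(d_1\ge\tau)\ge\frac12$. Suppose that $\mathbb E[E_T]\le\mathcal E$ and that, on every run,*

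$$
\Big\|\sum_{s=\max(1,t-\tau)}^t\Pi_s\Big\|\le L\qquad\text{for all }t\le T.
$$

*Put $\mu=\sqrt{2\mathcal E/L}/R$, $\nu=\sqrt{\mathcal E/q}/R$ and $\lambda=\nu+\mu L$. Then update (6) satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le R\sqrt{6\,(L+1/q)\,\mathcal E}.
$$

**Remark 5.** The value $L=\tau+1$ is always valid. Taking $\tau$ to be the smallest median of $d_1$ gives $L+1/q\le\tau+3\le2\mathbb E[d_1]+3$, by Markov's inequality. Thus the $\log T$ in (1) disappears, and the mean may even be infinite. The terms $L$ and $1/q$ add rather than multiply, which Section 7.2 exploits. Unlike Theorems 1 and 2, this result uses the delay law, and we do not claim that it is optimal for each stream.

## 6 PROOF

### 6.1 Preliminary

The first lemma shows that a concave term centered at the current point can be inserted for free.

**Lemma 2 (Insertion).** *Let $F$ be differentiable, and let $w$ minimize $F+\langle h,\cdot\rangle$ over $\mathcal W$. If*

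$$
F^+(u)=F(u)+\langle h,u-w\rangle-\tfrac\mu2\|\Pi(u-w)\|^2
$$

*is convex, then $\min_{\mathcal W}F^+=F(w)\ge\min_{\mathcal W}F$.*

*Proof.* We have $\nabla F^+(w)=\nabla F(w)+h$. Optimality of $w$ therefore gives $\langle\nabla F^+(w),u-w\rangle\ge0$ for all $u\in\mathcal W$. By convexity, $F^+(u)\ge F^+(w)=F(w)$. □

**Lemma 3.** *If $a_s>0$, $\sum_sa_s\Pi_s\preceq I$ and $\Pi_sv_s=v_s$, then $\|\sum_sv_s\|^2\le\sum_s\|v_s\|^2/a_s$.*

*Proof.* For a unit vector $u$,

$$
\Big\langle u,\sum_sv_s\Big\rangle=\sum_s\langle\Pi_su,v_s\rangle\le\Big(\sum_sa_s\|\Pi_su\|^2\Big)^{1/2}\Big(\sum_s\frac{\|v_s\|^2}{a_s}\Big)^{1/2},
$$

and the first factor is at most one. □

We also need two standard Gaussian facts.

**Lemma 4.** *Let $z$ be a standard Gaussian vector.*

*(i) For a Lipschitz vector field $\Psi$, $\mathbb E\langle\Psi(z),z\rangle=\mathbb E[\operatorname{div}\Psi(z)]$.*

*(ii) For an even Lipschitz function $f$, $\operatorname{Var}f(z)\le\frac12\mathbb E\|\nabla f(z)\|^2$.*

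*Proof.* Part (i) is Gaussian integration by parts. For (ii), let $f_k$ be the degree-$k$ part of the Hermite expansion of $f$. Then $\operatorname{Var}f=\sum_{k\ge1}\mathbb Ef_k^2$ and $\mathbb E\|\nabla f\|^2=\sum_{k\ge1}k\,\mathbb Ef_k^2$. Evenness gives $f_1=0$. □

Finally, we use the elementary inequality

$$
(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)\qquad(0\le x\le y,\ y>0). \tag{8}
$$

### 6.2 Proof of Lemma 1

Let $u\in\mathcal W$. By (2) and Young's inequality, for $\mu_s>0$,

$$
\langle e_s,u-w_s\rangle=\langle e_s,\Pi_s(u-w_s)\rangle\ge-\frac{\|e_s\|^2}{2\mu_s}-\frac{\mu_s}2\|\Pi_s(u-w_s)\|^2 .
$$

Also $\langle e_s,u-w_s\rangle\ge-D\|e_s\|$. Together these give

$$
\langle g_s,u-w_s\rangle+\delta_s\ \ge\ \langle h_s,u-w_s\rangle-\frac{\mu_s}2\|\Pi_s(u-w_s)\|^2. \tag{9}
$$

Define $F_0=0$ and

$$
F_t(u)=\frac{\lambda_t}2\|u\|^2+\sum_{s\in O_t}\big[\langle g_s,u-w_s\rangle+\delta_s\big]+\sum_{s\in P_t}\Big[\langle h_s,u-w_s\rangle-\frac{\mu_{s,t}}2\|\Pi_s(u-w_s)\|^2\Big].
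$$

Let $F_t^-$ be the same expression without the term $s=t$. We show by induction that $F_t\ge0$ on $\mathcal W$.

First, $F_t^-\ge F_{t-1}$ on $\mathcal W$. Indeed, the regularizer does not decrease, and the weights of items that remain pending do not increase. An item that has just arrived has $\mu_s=\mu_{s,t-1}$, so (9) applies to it.

Second, the objective in (4) equals $F_t^-+\langle h_t,\cdot\rangle$ up to a constant, and $F_t$ is convex by (3). Lemma 2 gives $\min_{\mathcal W}F_t\ge\min_{\mathcal W}F_t^-\ge0$, which completes the induction.

Now apply (9) to the items of $P_T$ in the inequality $F_T(u)\ge0$. This yields

$$
\sum_{s=1}^T\langle g_s,w_s-u\rangle\le\frac{\lambda_T}2\|u\|^2+\sum_{s=1}^T\delta_s .
$$

Convexity of the losses finishes the proof. □

### 6.3 Proof of Theorem 1

Rules A and B have the required monotonicity. They also satisfy $\mu_{s,t}\le\lambda_t/\rho_t$, which gives (3). In both cases $\mu_s=\lambda_s/\gamma_s$, and hence

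$$
\lambda_s\delta_s\le\tfrac12\gamma_s\|e_s\|^2. \tag{10}
$$

**Part (a).** Substitute (10) and $\lambda_s=1/\eta$ into Lemma 1. The second claim follows from $\gamma_s\le\Lambda_T$.

**Part (b).** Choose a round $t$ and a unit vector $v$ with $\sum_{s\in P_t}\Pi_sv=\Lambda_Tv$. Draw a uniform sign $\sigma$, and let

$$
g_s=\sigma\sqrt{\mathcal E/\Lambda_T}\ \Pi_sv\quad(s\in P_t),\qquad g_s=0\quad(s\notin P_t).
$$

Then (2) holds, $\sum_s\|g_s\|^2=\mathcal E$, and $\|\sum_sg_s\|=\sqrt{\Lambda_T\mathcal E}$. No item of $P_t$ is revealed before $w_t$ is chosen, so $w_1,\dots,w_t$ are independent of $\sigma$. The learner's expected loss is therefore zero. The best comparator has loss $-R\sqrt{\Lambda_T\mathcal E}$, so one of the two signs gives the claim.

**Part (c).** Let $C=\sum_s\delta_s$ and $Q=\sum_s\gamma_s\|e_s\|^2$. Splitting $\{1,\dots,s\}$ into $O_s$ and $P_s$, we get

$$
C^2\le2\sum_s\delta_s\sum_{r\le s}\delta_r=\sum_s\delta_s\Big(R^2\lambda_s+2\sum_{r\in P_s}\delta_r\Big)\le\frac{R^2Q}2+2DB_TC .
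$$

The last step uses (10) and $\delta_r\le D\|e_r\|$. Hence $C\le R\sqrt{Q/2}+2DB_T$. Since $\lambda_TR^2/2\le C$, Lemma 1 gives $\mathrm{Reg}_T\le2C$. □

**Proof of Remark 2.** Take the unit ball of $\mathbb R^T$ with orthonormal basis $b_1,\dots,b_T$. Let $\Pi_t=b_tb_t^\top$, $d_t=\infty$ and $h_t=-4^{t-T}b_t$, so $\Lambda_T=1$. No feedback arrives, so $p_t=\langle b_t,w_t\rangle$ depends only on $h_1,\dots,h_t$.

Consider the run in which these hints are exact up to round $t$, and all later hints and gradients are zero. Nonpositive regret against $b_t$ means $\sum_{s\le t}4^sp_s\ge4^t$. Since $p_s\le1$, this forces $p_t\ge2/3$.

Now keep all the hints and let $g_t=b_t$. The regret against the origin is at least $2T/3$. Since $1\le\|e_t\|\le2$, we have $T\le B_T\le2T$ and $E_T\le4T$. □

### 6.4 Proof of Theorem 2(a)

**Admissibility.** The objective in (5) is continuous and tends to $-\infty$ as $\operatorname{tr}Y\to\infty$, so a maximizer exists. Every $s\in P_t$ has $c_{s,t}>0$. Otherwise, adding $\theta I$ to $Y_t$ would gain order $\sqrt\theta$ at a cost of order $\theta$.

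The objective is thus differentiable at $Y_t$. First-order optimality over the semidefinite cone gives

$$
\sum_{s\in P_t}\frac{\epsilon_s}{\sqrt{c_{s,t}}}\Pi_s\preceq I,\qquad \operatorname{tr}Y_t=\sum_{s\in P_t}\epsilon_s\frac{c_{s,t}-c_{s,t-1}}{\sqrt{c_{s,t}}}. \tag{11}
$$

The first relation implies (3). The monotonicity requirements hold by construction.

**Comparison with the offline program.** By (8) and (11), $\operatorname{tr}Y_t\le2(A_t-A_{t-1})$, where $A_0=0$. For any $a$ feasible in (7),

$$
\sum_sa_sc_{s,T}=\sum_t\operatorname{tr}\Big(Y_t\sum_{s\in P_t}a_s\Pi_s\Big)\le\sum_t\operatorname{tr}Y_t\le2A_T .
$$

Cauchy–Schwarz gives $A_T^2\le(\sum_s\epsilon_s^2/a_s)(\sum_sa_sc_{s,T})$. Minimizing over $a$ shows that

$$
A_T\le2\Gamma_T. \tag{12}
$$

**The regret.** Since $\lambda_r$ and $c_{s,r}$ are nondecreasing in $r$,

$$
\frac{\epsilon_s^2}{\mu_s}=\max_{r\in\mathcal I_s}\frac{\epsilon_s\sqrt{c_{s,r}}}{\lambda_r}\le\sum_{r\in\mathcal I_s}\frac{\epsilon_s(\sqrt{c_{s,r}}-\sqrt{c_{s,r-1}})}{\lambda_r}.
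$$

Summing over $s$ and using (8),

$$
\sum_s\frac{\epsilon_s^2}{\mu_s}\le\sum_{r=1}^T\frac{A_r-A_{r-1}}{\lambda_r}\le R\sqrt{2A_T}.
$$

Also $\lambda_TR^2=R\sqrt{2A_T}$. Lemma 1 and (12) give $\mathrm{Reg}_T\le R\sqrt{2A_T}\le2R\sqrt{\Gamma_T}$. Rule C does not use $T$, so this holds at every horizon. □

### 6.5 Proof of Theorem 2(b)

**Dual variables.** Program (7) is convex and strictly feasible. Its minimum is attained, because feasibility forces $a_s\le1$ and the objective diverges as any $a_s\to0$. Let $a$ be optimal and write $\Gamma=\Gamma_T$. The KKT conditions [2, Section 5.9] provide matrices $Y_t\succeq0$, distinct from those in (5), such that

$$
\sum_{t\in\mathcal I_s}\operatorname{tr}(Y_t\Pi_s)=\frac{\epsilon_s^2}{a_s^2},\qquad \operatorname{tr}Y_t=\sum_{s\in P_t}a_s\operatorname{tr}(Y_t\Pi_s). \tag{13}
$$

Summing the second relation over $t$ and using the first gives $\sum_t\operatorname{tr}Y_t=\Gamma$.

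**The losses.** Let $z=(z_1,\dots,z_T)$ consist of independent standard Gaussian vectors in $\mathbb R^n$, and set $\xi_t=Y_t^{1/2}z_t$. Let $\varphi(x)=x/\max\{1,\|x\|\}$. Define

$$
Z_s=\frac{a_s}{\epsilon_s}\Pi_s\sum_{t\in\mathcal I_s}\xi_t,\qquad g_s=\epsilon_s\varphi(Z_s),\qquad S=\sum_sg_s .
$$

Then $\|g_s\|\le\epsilon_s$ and $\Pi_sg_s=g_s$. By (13), $\mathbb E\|Z_s\|^2=1$.

The gradients observed before round $s$ depend only on $z_1,\dots,z_{s-1}$. The gradient $g_s$ depends only on $z_s,\dots,z_T$ and has mean zero. So the learner's expected loss is zero, and

$$
\mathbb E[\mathrm{Reg}_T]=R\,\mathbb E\|S\|. \tag{14}
$$

**The second moment.** Put

$$
\alpha_s=\mathbb E\langle\varphi(Z_s),Z_s\rangle=\mathbb E\min\{\|Z_s\|^2,\|Z_s\|\}.
$$

The variable $\|Z_s\|^2$ is a convex combination of squared standard normals, and $y\mapsto\min\{y,\sqrt y\}$ is concave. For a standard normal $\zeta$, concavity and Lemma 4(i) give

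$$
\alpha_s\ge\mathbb E\min\{\zeta^2,|\zeta|\}=\Pr(|\zeta|\le1)>\tfrac23 .
$$

The weighted average $\alpha=\Gamma^{-1}\sum_s\alpha_s\epsilon_s^2/a_s$ therefore exceeds $2/3$.

Let $\xi=\sum_t\xi_t$, so that $\mathbb E\|\xi\|^2=\Gamma$. The vectors $\xi_t$ with $t\notin\mathcal I_s$ are centered and independent of $g_s$. Hence $\mathbb E\langle g_s,\xi\rangle=\alpha_s\epsilon_s^2/a_s$, and $\mathbb E\langle S,\xi\rangle=\alpha\Gamma$. By Cauchy–Schwarz,

$$
\mathbb E\|S\|^2\ge\alpha^2\Gamma. \tag{15}
$$

**The variance.** Write $Z_s=M_sz$. Almost surely $\|Z_s\|\ne1$, so $\varphi$ has a Jacobian $J_s$ at $Z_s$. It is symmetric and satisfies $0\preceq J_s\preceq I$.

A partial derivative of $S$ in a coordinate of $z_t$ is the sum of the corresponding derivatives of $g_s$ over $s\in P_t$. Each of these lies in the range of $\Pi_s$. Apply Lemma 3 and sum over all coordinates:

$$
\|\nabla S\|_F^2\le\sum_s\frac{\|\nabla g_s\|_F^2}{a_s}=\sum_s\frac{\epsilon_s^2}{a_s}\|J_sM_s\|_F^2\le\sum_s\frac{\epsilon_s^2}{a_s}\operatorname{tr}(M_s^\top J_sM_s).
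$$

Lemma 4(i), with $\Psi(z)=M_s^\top\varphi(M_sz)$, shows that the last trace has expectation $\alpha_s$. So $\mathbb E\|\nabla S\|_F^2\le\alpha\Gamma$.

Since $S$ is odd and Lipschitz in $z$, the function $\|S\|$ is even and Lipschitz. Its gradient has norm at most $\|\nabla S\|_F$ almost everywhere. Lemma 4(ii) gives $\operatorname{Var}\|S\|\le\alpha\Gamma/2$. With (15) and $\alpha>2/3$,

$$
(\mathbb E\|S\|)^2\ge\Big(\alpha^2-\frac\alpha2\Big)\Gamma\ge\frac\Gamma9 .
$$

By (14), some realization of $z$ gives the required loss sequence. □

### 6.6 Proof of Theorem 3

Let $\chi_s=\mathbb 1\{d_s\le\tau\}$, $\hat g_s=h_s+\chi_se_s/q$ and $f_k=\Pr(d_1=k)$. For $1\le t\le T+\tau+1$, define

$$
H_t(u)=\frac\lambda2\|u\|^2+\sum_{s\le\min(t,T)}\Big[\Big\langle h_s+\frac{\chi_s}q\mathbb 1\{s+d_s<t\}e_s,\ u-w_s\Big\rangle-\frac{\mu\omega_{t-s}}2\|\Pi_s(u-w_s)\|^2\Big].
$$

Let $H_t^-$ omit the term $s=t$, if there is one. Both functions are $\nu$-strongly convex, since $0\le\omega_k\le\mathbb 1\{k\le\tau\}$ and $\lambda=\nu+\mu L$. All minima below are over $\mathcal W$. By (6) and Lemma 2, $\min H_t\ge\min H_t^-$. In particular, $\min H_1\ge0$.

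**The mean of one step.** Let $\mathcal F_t$ be generated by the seed and the arrivals before round $t$. It determines $H_t$, and also $w_s$ and $e_s$ for $s\le t$. Sums over $s$ in this step and the next range over $s\in\{1,\dots,T\}$ with $0\le t-s\le\tau$.

Given $\mathcal F_t$, the indicators $X_{s,t}=\mathbb 1\{d_s=t-s\}$ are independent, with means

$$
\pi_{s,t}=\mathbb 1\{d_s\ge t-s\}\frac{f_{t-s}}{\Pr(d_1\ge t-s)}\le2f_{t-s}.
$$

Because $\omega_k-\omega_{k+1}=f_k/q$ for $k\le\tau$,

$$
H_{t+1}^-(u)-H_t(u)=\frac1q\sum_s\Big[X_{s,t}\langle e_s,u-w_s\rangle+\frac{\mu f_{t-s}}2\|\Pi_s(u-w_s)\|^2\Big].
$$

Let $\bar H=\mathbb E[H_{t+1}^-\mid\mathcal F_t]$. Using $f_{t-s}\ge\pi_{s,t}/2$, (2) and Young's inequality,

$$
\bar H(u)\ge H_t(u)-\frac1{\mu q}\sum_s\pi_{s,t}\|e_s\|^2. \tag{16}
$$

**The fluctuation of one step.** The difference $H_{t+1}^--\bar H$ is affine, with slope $v=q^{-1}\sum_s(X_{s,t}-\pi_{s,t})e_s$. Conditional independence gives

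$$
\mathbb E[\|v\|^2\mid\mathcal F_t]\le q^{-2}\sum_s\pi_{s,t}\|e_s\|^2 .
$$

Let $\bar u$ be the minimizer of $\bar H$, which is $\mathcal F_t$-measurable. By strong convexity, for $u\in\mathcal W$,

$$
H_{t+1}^-(u)\ge H_{t+1}^-(\bar u)+\langle v,u-\bar u\rangle+\frac\nu2\|u-\bar u\|^2\ge H_{t+1}^-(\bar u)-\frac{\|v\|^2}{2\nu}.
$$

Minimize over $u$, take conditional expectations, and use (16):

$$
\mathbb E[\min H_{t+1}\mid\mathcal F_t]\ge\min H_t-\Big(\frac1\mu+\frac1{2\nu q}\Big)\sum_s\frac{\pi_{s,t}}q\|e_s\|^2. \tag{17}
$$

**Summation.** The error $e_s$ is independent of $d_s$, so

$$
\sum_{t=s}^{s+\tau}\mathbb E[\pi_{s,t}\|e_s\|^2]=\mathbb E[\chi_s\|e_s\|^2]=q\,\mathbb E\|e_s\|^2 .
$$

The final potential is $H_{T+\tau+1}(u)=\frac\lambda2\|u\|^2+\sum_{s\le T}\langle\hat g_s,u-w_s\rangle$. Summing (17) therefore yields

$$
\mathbb E\max_{u\in\mathcal W}\sum_{s\le T}\langle\hat g_s,w_s-u\rangle\le\frac{(\nu+\mu L)R^2}2+\Big(\frac1\mu+\frac1{2\nu q}\Big)\mathcal E=R\sqrt{2L\mathcal E}+R\sqrt{\mathcal E/q}.
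$$

It remains to pass from $\hat g_s$ to $g_s$. Both $e_s$ and $w_s$ are determined by the seed and $d_1,\dots,d_{s-1}$. Hence the vectors $g_s-\hat g_s=(1-\chi_s/q)e_s$ are martingale differences when the delays are exposed in index order. It follows that

$$
\mathbb E\langle g_s-\hat g_s,w_s\rangle=0,\qquad \mathbb E\Big\|\sum_{s\le T}(g_s-\hat g_s)\Big\|^2\le\mathcal E/q .
$$

The passage thus costs at most $R\sqrt{\mathcal E/q}$. By convexity of the losses and Cauchy–Schwarz,

$$
\mathbb E[\mathrm{Reg}_T]\le R\big(\sqrt{2L}+2/\sqrt q\big)\sqrt{\mathcal E}\le R\sqrt{6(L+1/q)\mathcal E}.\qquad\square
$$

## 7 EXAMPLES

The comparisons in this section are analytic, and we report no experiments.

### 7.1 Separation from Standard Algorithms

The following stream shows that a sharper analysis of the standard methods cannot give our bounds.

**The Stream.** Let $k=m^2$ and $T=4mk$. Take orthonormal vectors $b_0$ and $b_{j,i}$ for $j\le m$ and $i\le k$, and form the unit vectors $v_j=\frac1m\sum_ib_{j,i}$. There are $m$ cycles, and cycle $j$ has four phases of $k$ rounds each.

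| Phase | Features | Label delay |
|---|---|---|
| 1 | $b_0$ | $0$ |
| 2 | $v_j$ | $0$ |
| 3 | $b_{j,1},\dots,b_{j,k}$ | $\infty$ |
| 4 | $v_j$ | $0$ |

The domain is the unit ball, the hints are zero, and the loss is $-y_t\langle w,x_t\rangle$ with $|y_t|\le1$. Each pending set consists of orthonormal features and at most one other item. So $\Lambda_T\le2$, although $N_T>T/4$. By Theorem 2 with $\epsilon_t=1$, CLASH has regret at most $2\sqrt{2T}$ for all labels.

**Proposition 4.** *On this stream, each of the following methods has regret at least $\frac12(T/4)^{2/3}$ for some labels, whatever its fixed step size $\eta$:*

*(i) delayed gradient descent or delayed Euclidean FTRL, started at the origin;*

*(ii) LACH with zero hints and new base models started at the origin.*

*Proof.* Note that $(T/4)^{2/3}=m^2=k$. Unspecified gradients are zero.

(i) The unprojected iterates below stay in the ball, so the two methods coincide. If $\eta k<1$, use gradient $-b_0$ in phase 1 of the first cycle. The regret against $b_0$ is $\sum_{i=0}^{k-1}(1-\eta i)\ge k/2$.

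If $\eta k\ge1$, use gradients $-v_j/(\eta k)$ in phase 2, $b_{j,i}$ in phase 3, and $v_j/(\eta k)$ in phase 4. The iterate moves from $0$ to $v_j$, stays there during phase 3, and returns to $0$. Phases 2 and 4 together cost $1/(\eta k)\ge0$, and phase 3 costs $m$. The regret against the origin is at least $m^2$.

(ii) Phase 3 permanently occupies the only available base model. So each cycle's phase 1 is handled by a single model that has seen no earlier phase 1. Draw independent signs $\sigma_1,\dots,\sigma_k$, and use gradients $\sigma_ib_0$ in phase 1 of every cycle. Each base model has expected loss zero. The expected regret is

$$
m\,\mathbb E\Big|\sum_i\sigma_i\Big|\ge m\sqrt{k/3}\ge m^2/2,
$$

where the first inequality follows from Hölder's inequality and $\mathbb E(\sum_i\sigma_i)^4\le3k^2$. □

### 7.2 Well-Spread Features

**Late Labels.** Let the features be independent standard Gaussians in $\mathbb R^n$, independent of the delays, with arbitrary labels. For an $n\times k$ standard Gaussian matrix, the largest singular value exceeds $\sqrt n+\sqrt k+x$ with probability at most $e^{-x^2/2}$. The same tail bound holds for the smallest falling below $\sqrt n-\sqrt k-x$ [4, Theorem II.13].

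Take $x=\sqrt{2\log(2T/\beta)}$ and suppose $\sqrt n\ge2(x+1)$. With probability at least $1-\beta$, every feature has norm at least $\sqrt n/2$, and every pending feature matrix has norm at most $\frac32\sqrt n+\sqrt{N_T}$. Then

$$
\Lambda_T\le\big(3+2\sqrt{N_T/n}\big)^2 .
$$

A backlog as large as the dimension thus costs only a constant factor in Theorem 1(a).

**Mixed Streams.** If at most $K$ pending items have a late feature, they add at most $K$ to the spectral backlog. A late feature costs a full unit, while a late label costs only its overlap with the other pending features.

**Random Delays.** Let delays be uniform on $\{0,\dots,k-1\}$ with $k\ge4n$. Suppose that windows of length $\tau+1$ satisfy $L=O(1+\tau/n)$, as happens for features cycling through an orthonormal basis. With $\tau=\lfloor\sqrt{nk}\rfloor$, Theorem 3 gives the delay factor $O(\sqrt{k/n})$. The factor in (1) is $\Theta(k+\log T)$.

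## 8 CONCLUSION

In an asynchronous stream, the price of delay is set by the geometry of the pending items. Subtracting one quadratic per pending item yields the exact minimax regret under an error budget. With an online allocation of curvature, it yields the minimax regret up to a factor of six for every stream with per-round error bounds.

Three questions remain open. The first is how closely one can approach Theorem 2 when the error sizes are not announced. The second is the optimal rate for each individual feature sequence under i.i.d. delays. The third is whether the same guarantees can be obtained at the cost of a gradient step per round.
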